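# The Price of Closed-Form Adaptation: A Law of Robustness for Meta-Learning with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner loop of Model Agnostic Meta-Learning (MAML) can be replaced by a closed-form predictor built from a meta-learned Neural Tangent Kernel (NTK). This predictor has been reported to resist adversarial attacks without adversarial training, and a formal explanation was left open. We determine how much of the robustness of the tasks survives closed-form adaptation. If the task distribution is a mixture of $K$ log-concave distributions, then $n$-shot adaptation with the covariance kernel of the tasks is at most $O(\min\{K\log n,\sqrt n\})$ times as sensitive as the tasks themselves. This holds for all threat models at once and in every dimension. Up to the logarithm, no kernel can guarantee more, however it is meta-trained. In classification the loss can be total. For every $\delta>0$ we give $d$-dimensional Gaussian problems that closed-form adaptation learns accurately from $O(\log d)$ shots, although clean accuracy and $\ell_\infty$-robust accuracy sum to at most $1+\delta$ for every kernel method with $o(d)$ shots. One true gradient step from the same initialization is accurate and robust with $O(\log d)$ shots.

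## 1 Introduction

Meta-learning uses a family of tasks to prepare a model for learning a new task from a few examples. MAML (Finn et al., 2017) adapts all the weights by gradient descent. Many later methods keep the features fixed during adaptation and fit a linear predictor on them (Snell et al., 2017; Bertinetto et al., 2019; Raghu et al., 2020). Zhou et al. (2021) apply this idea to the whole network. Their Meta-RKHS-II algorithm solves the adaptation in closed form using the NTK (Jacot et al., 2018) of the meta-model. They report that it is far more robust to attacks than MAML, suggest three informal reasons, and leave the analysis open. In contrast, Goldblum et al. (2020) find that meta-learners with closed-form heads are easily attacked unless they are trained adversarially.

Existing theory does not say which behavior to expect. Results on the robustness of lazy training concern the kernel of a random initialization (Wang et al., 2022; Bombari et al., 2023; Hou, 2026), whereas meta-learning chooses its kernel. The law of Bubeck & Sellke (2021) concerns models that fit label noise, and it becomes vacuous as the number of parameters grows. The standard lower bounds for all kernels (Warmuth & Vishwanathan, 2005; Kamath et al., 2020) use tasks that kernels cannot learn even on clean data.

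We ask by what factor the adapted predictor must be more sensitive to attacks than the tasks it learns. The answer depends on how far the task distribution is from being log-concave. We prove the following.

- **An upper bound for all threat models.** With $K$ log-concave components and $n$ shots, the factor is $O(\min\{K\log n,\sqrt n\})$. It is achieved without any knowledge of the attack (Theorem 1).
- **A matching lower bound for all kernels.** On some problems, every accurate kernel method loses a factor $\Omega(\min\{K,\sqrt n\})$ (Theorem 2). For classification on Gaussian data, we give a general condition under which clean and robust accuracy sum to at most about one (Theorem 3).
- **Exponential separations.** An inner loop that is unnecessary for accuracy can be necessary for robustness. Under $\ell_\infty$ attacks, one gradient step needs $O(\log d)$ shots where every kernel needs $\Omega(d)$ (Corollary 4). Under patch attacks, the gap can be superpolynomial in the input dimension (Theorem 5).

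## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive universal constants.

### 2.1 Meta-Learning with Closed-form Adaptation

A task is a random function $f:\mathcal X\to\mathbb R$ with mean $\mu$ and covariance kernel $\Lambda$. The tasks lie in a finite-dimensional function space, whose dimension is arbitrary. The support inputs $X=(x_1,\dots,x_n)$ and the query $x$ are drawn independently from a distribution $\nu$ that does not depend on the task. The labels $Y$ are $y_i=f(x_i)+\sigma\zeta_i$, with independent standard Gaussian $\zeta_i$. The clean risk is $\mathcal R(\hat f)=\mathbb E(\hat f(x)-f(x))^2$.

Given a meta-model $f_\theta$ with NTK $\Theta$, Meta-RKHS-II predicts

$$
\hat f(x)=f_\theta(x)+\Theta(x,X)\,g_t\big(\Theta(X,X)\big)\,\big(Y-f_\theta(X)\big),\qquad g_t(h)=\frac{1-e^{-th}}{h}. \tag{1}
$$

The *ridge variant* uses $g_t(h)=1/(h+1/t)$. Both choices satisfy $0\le g_t(h)\le\min\{t,1/h\}$.

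The ridge variant with $f_\theta=\mu$, $\Theta=\Lambda$ and $t=\sigma^{-2}$ is the best predictor that is affine in $Y$. No predictor of the form (1) has lower clean risk, so $(\mu,\Lambda)$ is the natural target of clean meta-training. We call a meta-model **$\kappa$-matched** if $f_\theta=\mu$ and $\kappa^{-1}\Lambda\preceq\Theta\preceq\kappa\Lambda$ as kernels on $\mathcal X$. We call it **matched** if $\kappa=1$.

### 2.2 Adversarial Sensitivity

A threat model assigns to each input $x$ a set $U(x)\ni x$ of allowed perturbations. We assume that suprema over these sets are measurable. Define

$$
\mathcal S(g)=\mathbb E_x\sup_{x'\in U(x)}|g(x')-g(x)|,\qquad \mathcal S_*=\big(\mathbb E_f\,\mathcal S(f)^2\big)^{1/2}.
$$

The *sensitivity* $\mathcal S$ is a seminorm, and we assume $\mathcal S_*<\infty$. The error under attack satisfies

$$
\mathbb E\sup_{x'\in U(x)}|\hat f(x')-f(x)|\le\sqrt{\mathcal R(\hat f)}+\mathbb E\,\mathcal S(\hat f).
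$$

We call $\mathbb E\,\mathcal S(\hat f)/\mathcal S_*$ the **price** of the learner. For classification we set $\operatorname{sgn}0=1$ and write

$$
\mathrm{acc}=\Pr\big[\operatorname{sgn}\hat f(x)=\operatorname{sgn}f(x)\big],\qquad
\mathrm{rob}=\Pr\big[\operatorname{sgn}\hat f(x')=\operatorname{sgn}f(x)\ \text{for all }x'\in U(x)\big].
$$

### 2.3 Log-Concave Task Distributions

A distribution is log-concave if it has a log-concave density on some affine subspace. Examples include point masses, Gaussians, uniform distributions on compact convex classes of functions, and Gibbs priors of convex regularizers. A task distribution has **$K$ modes** if it is a mixture of at most $K$ log-concave distributions. For an unrestricted distribution we put $K=\infty$.

We use two known results. Let $Z\in\mathbb R^D$ be log-concave and isotropic, that is, centered with identity covariance. Letwin (2026, Theorem 1.2 and the proof of Theorem 1.1) shows that for every vector $v$,

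$$
\big\|\mathbb E[\langle Z,v\rangle ZZ^\top]\big\|_{\mathrm{HS}}^2\le 8|v|^2. \tag{2}
$$

Together with (2), Theorem 1 of Eldan & Lehec (2014) gives

$$
\mathbb E\|Z\|\le C\sqrt{\log 2D}\;\mathbb E\|G\|,\qquad G\sim N(0,I_D), \tag{3}
$$

for every norm. By a limiting argument, (3) also holds for seminorms.

## 3 Robustness of Closed-form Adaptation

We first bound the price of (1) from above. We then prove lower bounds for regression and for classification that hold for every kernel. All proofs are in the Appendix.

### 3.1 Robustness Inherited from the Tasks

**Theorem 1.** *Suppose that the task distribution has $K\le\infty$ modes and the meta-model is $\kappa$-matched. For every threat model and every fixed choice of $n$ support inputs, the predictor (1) and its ridge variant satisfy*

$$
\mathbb E\,\mathcal S(\hat f)\le C\kappa\sqrt{1+t\sigma^2}\;\min\{K\log 2n,\ \sqrt n\}\;\mathcal S_* .
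$$

*The same holds with any seminorm in place of $\mathcal S$. The minimum can be replaced by $1$ if the tasks are Gaussian, or if the square of the seminorm is a quadratic form. When $\sigma=0$ one may take $t=\infty$, using the pseudo-inverse and reading $t\sigma^2$ as $0$.*

The predictor does not depend on the threat model, so one predictor obeys all of these bounds. The support inputs are arbitrary, so the bounds also survive a shift of the query distribution.

The logarithm is needed even for $K=1$. The following example is modeled on the product of a cube and a cross-polytope in Bizeul (2026). Let $a_i$ be uniform and $b_i$ Laplace, all independent, centered and of unit variance. Take $f(x_i)=a_i+b_i$. Take a single query $x_0$ with $f(x_0)=0$ and perturbations $x_1',\dots,x_n'$ with $f(x_i')=a_i$. Then $\mathcal S_*\le\sqrt3$. For $\sigma=0$ and $t=\infty$, the matched predictor has $\hat f(x_i')=(a_i+b_i)/2$, so its expected sensitivity is of order $\log n$.

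**Connection with the explanations of Zhou et al.** They attribute robustness to a good initialization, to a finite adaptation time, and to the linearity of the adapted model. The first corresponds to the matching condition. The second corresponds to the factor $\sqrt{1+t\sigma^2}$, and agrees with the known harm of interpolating noisy labels (Peng & Yang, 2026). Linearity gives only a restricted guarantee: a quadratic measure, such as the mean squared input gradient, has bounded price for every task distribution. We show next that for other measures linearity is itself the obstacle.

### 3.2 A Lower Bound for Every Kernel

**Definition.** Let $\omega$ collect the support inputs, the noise variables and any internal randomness. It is independent of the task and the query. A **span learner of size $N$** outputs

$$
\hat f(x)=\langle\alpha(\omega,f),\psi_\omega(x)\rangle,\qquad \alpha(\omega,f),\ \psi_\omega(x)\in\mathbb R^N,
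$$

where $\alpha$ and $\psi$ are arbitrary measurable maps.

The coefficients may use full knowledge of the task. The features may use full knowledge of the task distribution and the threat model, so adversarial meta-training is allowed.

Taking $\psi=(f_\theta,\Theta(x_1,\cdot),\dots,\Theta(x_n,\cdot))$ shows that (1) is a span learner of size $n+1$, for every architecture, initialization and time. Kernel SVMs and kernel logistic regression have size at most $n+2$. So do the binary versions of the fixed-feature methods cited in Section 1.

**Theorem 2.** *Let $K,n\ge C$ and $\sigma=1$. There exist Gaussian inputs, a distribution of linear tasks with $K$ modes, and a norm-ball threat model with $\mathcal S_*>0$, such that:*

1. *The matched predictor (1) with $t=1$ has $\mathcal R\le\frac14\mathbb Ef(x)^2$.*
2. *Every span learner of size at most $2n$ with $\mathcal R\le\frac14\mathbb Ef(x)^2$ has*

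$$
\mathbb E\,\mathcal S(\hat f)\ge c\min\{K,\sqrt n\}\,\mathcal S_* .
$$

Table 1 summarizes the resulting law.

*Table 1: Worst-case price of $n$-shot closed-form adaptation, for bounded $\kappa$ and $t\sigma^2$.*

| Task distribution | Upper bound | Lower bound |
|---|---|---|
| Log-concave | $O(\log n)$ | $\Omega(\log n)$ for the matched kernel |
| $K$ modes | $O(\min\{K\log n,\sqrt n\})$ | $\Omega(\min\{K,\sqrt n\})$ for every accurate kernel |
| Arbitrary | $O(\sqrt n)$ | $\Omega(\sqrt n)$ for every accurate kernel |

### 3.3 Classification

A sensitive score can still have a robust sign, so classification needs a separate argument. The next theorem assumes nothing about the margin, norm or smoothness of the learner.

**Theorem 3.** *Let $\nu=N(0,\Sigma)$ with $\Sigma\succeq\eta^2I$ and $0<\eta\le1$. Let the tasks be $f_w(x)=\langle w,x\rangle$, where the random vector $w$ satisfies*

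$$
|w|=1,\qquad w^\top\Sigma w\le1,\qquad \mathbb E\,ww^\top\preceq I/T .
$$

*Let $U(x)$ be the ball of radius $\varepsilon$ around $x$ in any norm $\|\cdot\|$, and put*

$$
u_w=\frac{\Sigma w}{w^\top\Sigma w}-w,\qquad \rho=\sup_w\|u_w\| .
$$

*Then every span learner of size $N$ satisfies*

$$
\mathrm{acc}+\mathrm{rob}\le 1+C\,(N/T)^{\eta^2/10}+e^{-\varepsilon^2/(8\rho^2)} .
$$

The attack in the proof is $x\mapsto x-2\langle w,x\rangle u_w$. It leaves the true score $\langle w,x\rangle$ unchanged and reverses the evidence for it in the correlated directions. It makes no query to the learner, so a single attack works against all kernels.

When the last two terms are small, high clean accuracy forces robust accuracy close to zero. The same proof applies to an arbitrary nonlinear head that sees the query only through a task-independent code of $N$ bits.

**Comparisons with earlier trade-offs.** Making one class resemble the other is the attack used by Tsipras et al. (2019). In their example no classifier is both highly accurate and robust, whereas in Section 4.1 the true task is both. Nakkiran (2019) separates robustness from accuracy for restricted classes, such as classifiers linear in the raw input. Our learner may use arbitrary features. If the inputs may depend on the task, a separation can be obtained by leaking the label of a hard problem through a tiny extra coordinate, as in Bubeck et al. (2019). That device is unavailable here, because all tasks share one input distribution.

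## 4 Examples

We now show that many more shots need not remove the price, and that nonlinear adaptation can avoid it. In both examples $\sigma=1$.

### 4.1 Few-shot Classification under $\ell_\infty$ Attacks

Let $w$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that each task reads one input coordinate. Consider the meta-model

$$
f_\theta(x)=d^{-1/2}\sum_{j=1}^d\sinh(\theta_j)\,x_j .
$$

At $\theta=0$ its output is zero and its NTK is $\langle x,x'\rangle/d$, so it is matched.

**Corollary 4.** *For every $\delta\in(0,\frac12)$ there are $\varepsilon,c_\delta,C_\delta>0$ such that, for every $d\ge2$, some Gaussian $\nu$ on $\mathbb R^d$ with unit variances has the following properties under $\ell_\infty$ attacks of radius $\varepsilon$.*

1. *For $n\ge C_\delta\log d$, the predictor (1) at $\theta=0$ and $t=1$ has $\mathrm{acc}\ge1-\delta$.*
2. *Every span learner of size $N\le c_\delta d$ has $\mathrm{acc}+\mathrm{rob}\le1+\delta$.*
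3. *For $n\ge C_\delta\log d$, one gradient step on the squared loss from $\theta=0$, with a suitable fixed step size, gives $\mathrm{rob}\ge1-\delta$.*

For $C_\delta\log d\le n\le c_\delta d-1$, the linearized model therefore has robust accuracy at most $2\delta$, while the model itself reaches $1-\delta$ after one step. The order $d$ in item 2 is optimal, because the features $\psi(x)=x$ span all tasks.

**Connection with MAML.** Item 3 is the inner step of MAML. For this model it is a form of the exponentiated gradient update of Kivinen & Warmuth (1997). The step is large, so there is no conflict with the small-step comparisons of Zhou et al. (2021).

### 4.2 Regression under Patch Attacks

The previous gap is limited by the input dimension. For nonlinear tasks it can be much larger. Let $x=(v_1,\dots,v_m)$ consist of $m$ independent uniform patches in $\{\pm1\}^k$. Let $w$ be uniform in $\{\pm1\}^k$, and set

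$$
f_w(x)=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{clip}_{[-4,4]}\Big(\frac{\langle w,v_j\rangle}{\sqrt k}\Big).
$$

The attacker may replace any one patch. Clipping patch scores is the defense of Zhang et al. (2020), and here it gives $\mathcal S(f_w)\le8/\sqrt m$.

**Theorem 5.** *With $n\ge30k$ shots, the matched predictor (1) with $t=1$ has $\mathcal R\le\frac14$. With the same shots, an efficient nonlinear learner has $\mathcal R\le\frac14$ and $\mathcal S\le8/\sqrt m$. Every span learner of size $N$ with $\mathcal R\le\frac14$ has*

$$
\mathbb E\,\mathcal S(\hat f)\ge\frac{c\sqrt{k/m}}{\log 2N}.
$$

A kernel thus needs $O(k)$ shots to be accurate. It needs $e^{\Omega(\sqrt k)}$ shots to also come within a constant factor of the sensitivity of the nonlinear learner.

## 5 Conclusion

We determined the worst-case price of closed-form adaptation up to a logarithm for $K$ modes, and up to a constant for arbitrary tasks. For log-concave tasks, a matched kernel inherits robustness almost for free. For multimodal tasks, every kernel can fail where a nonlinear inner loop succeeds.

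The upper bound assumes that meta-training has produced a $\kappa$-matched model. We do not claim this for the networks trained by Zhou et al. (2021). The lower bounds are asymptotic, and Theorem 3 needs a very large ratio $T/N$ when $\eta$ is small. We leave open whether another kernel can remove the logarithm in Theorem 1.

## References

- K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.
- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- L. Bertinetto, J. Henriques, P. Torr, A. Vedaldi. Meta-learning with differentiable closed-form solvers. *ICLR*, 2019.
- P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.
- P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
- S. Bombari, S. Kiyani, M. Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. *ICML*, 2023.
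- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
- R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 2020.
- C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- M. Goldblum, L. Fowl, T. Goldstein. Adversarially robust few-shot learning: a meta-learning approach. *NeurIPS*, 2020.
- Y. Hou. Adversarial robustness of NTK neural networks. arXiv:2604.25965, 2026.
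- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
- P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.
- J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*, 2020.
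- J. Snell, K. Swersky, R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, E. Ullah, P. Mianjy, R. Arora. Adversarial robustness is at odds with lazy training. *NeurIPS*, 2022.
- M. Warmuth, S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.
- Z. Zhang, B. Yuan, M. McCoyd, D. Wagner. Clipped BagNet: defending against sticker attacks with clipped bag-of-features. *IEEE Security and Privacy Workshops*, 2020.
- Y. Zhou, Z. Wang, J. Xian, C. Chen, J. Xu. Meta-learning with neural tangent kernels. *ICLR*, 2021.

## Appendix A: Two Lemmas

Write $f=\mu+\langle\beta,\phi(\cdot)\rangle$, where $\beta\in\mathbb R^D$ is isotropic and the coordinates of $\phi$ are linearly independent functions. Then $\Lambda(x,x')=\langle\phi(x),\phi(x')\rangle$. Let $\Phi$ be the matrix with rows $\phi(x_i)^\top$.

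For a subspace $F$, let $G_F$ be a standard Gaussian vector on $F$. We often use the following consequence of Jensen's inequality: the expected seminorm of a centered Gaussian vector is monotone in its covariance.

For $F=\mathbb R^D$, the next lemma is due to Bizeul & Klartag (2025), given (2). We need a bound in terms of $\dim F$, although the seminorm acts on the whole space. The proof uses the stochastic localization of Eldan (2013). The control is a low-rank version of one in Eldan et al. (2020).

**Lemma 6.** *Let $Z\in\mathbb R^D$ be isotropic and log-concave, and let $F$ be a subspace of dimension $r\ge1$. For every seminorm,*

$$
\mathbb E\|G_F\|\le46\sqrt{\log 2r}\;\mathbb E\|Z\| .
$$

*Proof.* We may assume that the density $p$ of $Z$ has compact support. Indeed, we can condition on a large ball, restore isotropy by an affine map, and let the radius grow.

Let $P$ be a $D\times r$ matrix whose columns form an orthonormal basis of $F$. Let $W$ be an $r$-dimensional Brownian motion. Consider the log-concave densities

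$$
p_s(z)\propto\exp\big(\langle b_s,z\rangle-\tfrac12z^\top J_sz\big)\,p(z),
$$

with mean $a_s$ and covariance $A_s$. Starting from $b_0=0$ and $J_0=0$, set

$$
db=Q\,dW+QQ^\top a\,ds,\qquad dJ=QQ^\top ds,\qquad Q=A^{-1}P .
$$

The coefficients are smooth in $(b,J)$, so a solution exists up to a possible explosion time. Itô's formula gives $dp_s(z)=p_s(z)\langle z-a_s,Q_s\,dW_s\rangle$.

Put $\tilde z=A^{-1/2}(z-a)$ and define

$$
\mathcal T(v)=\int\tilde z\tilde z^\top\langle\tilde z,v\rangle\,p_s(z)\,dz,\qquad V=A^{-1/2}P,\qquad H_j=\mathcal T(Ve_j),\qquad S=V^\top V=P^\top A^{-1}P .
$$

Then $S_0=I$ and

$$
da=P\,dW,\qquad dA=\sum_jA^{1/2}H_jA^{1/2}\,dW_j-PP^\top ds .
$$

The third-moment tensor is symmetric. Hence (2) gives, for every $v$,

$$
v^\top\sum_jH_j^2\,v=\|\mathcal T(v)V\|_{\mathrm{HS}}^2\le8\|S\|_{\mathrm{op}}|v|^2. \tag{4}
$$

Applying Itô's formula to $A^{-1}$ and to $\log\det A$ yields

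$$
dS=-\sum_jV^\top H_jV\,dW_j+\Big(S^2+\sum_jV^\top H_j^2V\Big)ds,
$$

$$
d\log\det A=\sum_j\operatorname{tr}H_j\,dW_j-\Big(\operatorname{tr}S+\tfrac12\sum_j\operatorname{tr}H_j^2\Big)ds .
$$

Let $\tau$ be the first time that $\|S\|_{\mathrm{op}}=2$. Before $\tau$, the coefficients in the second equation are bounded by (4). Compact support bounds $A$ from above. Thus $A^{-1}$ is almost surely bounded on finite time intervals before $\tau$, and no explosion occurs there.

Before $\tau$, (4) also shows that the drift of $S$ is at most $36I$ and that $\sum_j(V^\top H_jV)^2\preceq64I$. Let $M$ be the martingale part of $S$, stopped at $\tau$. Symmetric matrices satisfy

$$
\frac{d^2}{du^2}\Big|_{u=0}\operatorname{tr}e^{B+uB'}\le\operatorname{tr}(e^BB'^2).
$$

Therefore $e^{-32\lambda^2s}\operatorname{tr}e^{\lambda M_s}$ is a nonnegative supermartingale for each $\lambda>0$. The maximal inequality with $\lambda=1/(128s_0)$ gives

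$$
\Pr\Big[\sup_{s\le s_0}\lambda_{\max}(M_s)\ge\tfrac12\Big]\le r\,e^{-1/(512s_0)} .
$$

Take $s_0=1/(512\log2r)$. Since $36s_0<\frac12$, we obtain $\Pr[\tau\le s_0]\le\frac12$.

The process $\int\|z\|p_s(z)\,dz$ is a bounded martingale, and $a_s=PW_s$. Jensen's inequality gives $\mathbb E\|PW_{s_0\wedge\tau}\|\le\mathbb E\|Z\|$. By the strong Markov property,

$$
\sqrt{s_0}\,\mathbb E\|G_F\|=\mathbb E\|PW_{s_0}\|\le\mathbb E\|Z\|+\Pr[\tau\le s_0]\sqrt{s_0}\,\mathbb E\|G_F\| .
$$

Rearranging proves the lemma, because $2\sqrt{512}<46$. ∎

The second lemma supplies the clean accuracy in all our examples.

**Lemma 7.** *Let $\mu=0$ and $\sigma=t=1$, and let the meta-model be matched. Let $h_1,\dots,h_k$ be orthonormal in $L_2(\nu)$, and suppose that $\mathbb Eh_j(x)^4\le3$ and $\mathbb Ef(x)^4\le3$. Let $\Delta$ be the expected squared $L_2(\nu)$-distance from $f$ to their span. Then (1) has $\mathcal R\le\Delta+7k/n$.*

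*Proof.* Given $X$, the error in the coefficient vector $\beta$ has covariance $q(\Phi^\top\Phi)$, where $q(u)=e^{-2u}+(1-e^{-u})^2/u$. We have $1-e^{-u}\le2u/(2+u)$ and

$$
\frac4{4+u}-\frac{4u}{(2+u)^2}=\frac1{(1+u/4)(1+u/2)^2}\ge e^{-2u}.
$$

Hence $q(u)\le4/(4+u)$.

The matrix $(I+\Phi^\top\Phi/4)^{-1}$ is the error covariance of the best linear estimator when the noise variance is $4$. So $\mathcal R$ is at most the risk, at that noise level, of any predictor linear in the labels. Take $\sum_jh_j\cdot\frac1n\sum_iy_ih_j(x_i)$. Given $f$, its coefficients are unbiased for those of the projection of $f$. On average over $f$, each has variance at most $(\mathbb Ef^2h_j^2+4)/n\le7/n$. ∎

We will use the following special case. Suppose that $x=Bv+\eta\xi$, where $v\in\mathbb R^k$ and $\xi$ are independent standard Gaussian vectors. Suppose that the tasks are $\langle w,x\rangle$, with $\mathbb Ew=0$ and with each task having variance at most one under $\nu$. The coordinates of $\mathbb E[v\mid x]$ span at most $k$ linear functions, and

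$$
\langle w,x\rangle-\langle w,B\,\mathbb E[v\mid x]\rangle=\eta\,\mathbb E[\langle w,\xi\rangle\mid x].
$$

Lemma 7 therefore gives

$$
\mathcal R\le\eta^2\,\mathbb E|w|^2+7k/n. \tag{5}
$$

## Appendix B: Proof of Theorem 1

Define $\|u\|=\mathcal S(\langle u,\phi\rangle)$ on $\mathbb R^D$. Jensen's inequality gives $\mathcal S(\mu)\le\mathcal S_*$, so $(\mathbb E\|\beta\|^2)^{1/2}\le2\mathcal S_*$.

The matching condition means that $\Theta(x,x')=\phi(x)^\top M\phi(x')$ with $\kappa^{-1}I\preceq M\preceq\kappa I$. Put $\Psi=\Phi M^{1/2}$. Then $\hat f=\mu+\langle\hat\beta,\phi\rangle$, where

$$
\hat\beta=M^{1/2}\Psi^\top g_t(\Psi\Psi^\top)\big(\Psi M^{-1/2}\beta+\sigma\zeta\big).
$$

It suffices to bound $\mathbb E\|\hat\beta\|$. The vector $\hat\beta$ lies in $F=\operatorname{range}(M\Phi^\top)$, which has dimension at most $n$. Since $hg_t(h)\le1$ and $hg_t(h)^2\le t$,

$$
\mathbb E\hat\beta\hat\beta^\top\preceq\Gamma^2P_F,\qquad\Gamma=\kappa\sqrt{1+t\sigma^2}, \tag{6}
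$$

where $P_F$ is the orthogonal projection onto $F$.

**Gaussian tasks and quadratic seminorms.** If $\beta$ is Gaussian, then so is $\hat\beta$, and (6) gives $\mathbb E\|\hat\beta\|\le\Gamma\,\mathbb E\|\beta\|$. If $\|u\|^2=u^\top Qu$, then (6) gives $\mathbb E\|\hat\beta\|^2\le\Gamma^2\operatorname{tr}Q=\Gamma^2\,\mathbb E\|\beta\|^2$.

**Arbitrary tasks.** By isotropy, $u=\mathbb E[\langle u,\beta\rangle\beta]$ for every fixed $u$. The Cauchy–Schwarz inequality gives $\|u\|\le2\mathcal S_*|u|$. By (6), $\mathbb E\|\hat\beta\|\le2\Gamma\sqrt n\,\mathcal S_*$.

**Tasks with $K$ modes.** Let $p_1,\dots,p_K>0$ be the mixture weights. We compare $\hat\beta$ with $G_F$, and then $G_F$ with $\beta$.

Given mode $j$, the vector $\hat\beta$ is a linear image of the log-concave vector $(\beta,\zeta)$, so it is log-concave. By (6), its second-moment matrix is at most $\Gamma^2P_F/p_j$. We bound its centered part by applying (3) on its support, which has dimension at most $n$. We bound its mean using $\|u\|\le\sqrt{\pi/2}\,|u|\,\mathbb E\|G_F\|$, which holds for $u\in F$. Summing over the modes,

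$$
\mathbb E\|\hat\beta\|\le C\Gamma\sqrt{\log2n}\sum_j\sqrt{p_j}\;\mathbb E\|G_F\|\le C\Gamma\sqrt{K\log2n}\;\mathbb E\|G_F\|. \tag{7}
$$

In mode $j$, write $\beta=m_j+B_jZ_j$ with $Z_j$ isotropic and log-concave. For a point mass take $B_j=0$. Isotropy of $\beta$ says that $\sum_jp_j(B_jB_j^\top+m_jm_j^\top)=I$. Hence $\|B_j\|_{\mathrm{op}}$ and $|m_j|$ are at most $p_j^{-1/2}$, and

$$
G_F=\sum_jp_j\big(B_jB_j^\top G_F+m_j\langle m_j,G_F\rangle\big).
$$

Let $s_j=\mathbb E[\,\|\beta\|\mid j\,]$. Then $\|m_j\|\le s_j$ and $\mathbb E\|B_jZ_j\|\le2s_j$.

The Gaussian vector $B_j^\top G_F$ lies in a subspace of dimension at most $n$ and has covariance at most $I/p_j$. Lemma 6, applied to $Z_j$ and the seminorm $\|B_j\,\cdot\|$, gives

$$
\mathbb E\|B_jB_j^\top G_F\|\le92\,p_j^{-1/2}\sqrt{\log2n}\;s_j .
$$

Also $\mathbb E\|m_j\langle m_j,G_F\rangle\|\le p_j^{-1/2}s_j$. By the Cauchy–Schwarz inequality,

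$$
\mathbb E\|G_F\|\le C\sqrt{\log2n}\sum_j\sqrt{p_j}\,s_j\le C\sqrt{K\log2n}\;\big(\mathbb E\|\beta\|^2\big)^{1/2}.
$$

Combining this with (7) completes the proof. We used only that $\mathcal S$ is a seminorm. ∎

## Appendix C: Proof of Theorem 2

**Construction.** Fix $\eta=1/5$, $\gamma=1/600$ and $r=1{,}440{,}000$. Put $Q=\min\{K/r,\sqrt n/10\}$ and choose a prime $q\in[Q/2,Q]$. For large $K$ and $n$ we have $q\ge r$. Let $p=\lfloor n/(100q^2)\rfloor$ and $k=q^2p$, so that $n/200\le k\le n/100$.

Let $\mathcal L$ consist of the $rq$ lines in the plane $\mathbb F_q^2$ with slopes $0,\dots,r-1$. For each line $\ell\in\mathcal L$ and each point $a\in\ell$, the input has a block

$$
x_{\ell,a}=\sqrt{1-\eta^2}\;v_a+\eta\,\xi_{\ell,a}\in\mathbb R^p,
$$

where all $v_a$ and $\xi_{\ell,a}$ are independent standard Gaussian vectors. The input dimension is $d=rk\ge7200n$, and the covariance satisfies $\Sigma\succeq\eta^2I$. The threat model is the ball of radius $\gamma/\sqrt q$ in the norm

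$$
\|x\|=\max_{\ell\in\mathcal L}\sum_{a\in\ell}|x_{\ell,a}| .
$$

To draw a task $f_w=\langle w,\cdot\rangle$, choose $\ell$ uniformly. Draw the blocks $w_{\ell,a}$, $a\in\ell$, independently and uniformly from the Euclidean ball of radius $q^{-1/2}$. Set all other blocks to zero. This distribution has $rq\le K$ modes.

Put $s^2=\mathbb E|w|^2=p/(p+2)\ge1/3$. The construction gives

$$
w^\top\Sigma w=|w|^2\le1,\qquad\mathbb Eww^\top=\frac{s^2}dI,\qquad0<\mathcal S_*\le\frac\gamma q .
$$

In particular $\mathbb Ef(x)^2=s^2$. By (5), the matched predictor has $\mathcal R\le s^2/25+7/100\le s^2/4$. This proves item 1.

**The attack.** Let $u_w=\Sigma w-w$. It vanishes on the blocks of the line $\ell$ of the task. Any other line meets $\ell$ in at most one point, so it carries at most one nonzero block of $u_w$. That block has length at most $q^{-1/2}$. Thus $x+\gamma u_w\in U(x)$.

Put $b=\gamma^2u_w^\top\Sigma^{-1}u_w$. Expanding gives $b=\gamma^2(w^\top\Sigma^{-1}w-|w|^2)\le25\gamma^2$. The density of $x+\gamma u_w$ relative to that of $x$ is

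$$
\exp\big(\gamma\langle\Sigma^{-1}u_w,x\rangle-b/2\big)=1+\gamma f_w(x)-\gamma\langle\Sigma^{-1}w,x\rangle+E_w(x),
$$

where $\mathbb E_xE_w^2=e^b-1-b\le b^2$.

Consider a span learner of size $N\le2n$ with $\mathcal R\le s^2/4$. It satisfies $\mathbb E\hat ff\ge s^2/2$ and $(\mathbb E\hat f^2)^{1/2}\le3s/2$. Therefore

$$
\mathbb E\,\mathcal S(\hat f)\ge\mathbb E\big[\hat f(x+\gamma u_w)-\hat f(x)\big]\ge\frac{\gamma s^2}2-\gamma\,\mathbb E\big[\hat f(x)\langle\Sigma^{-1}w,x\rangle\big]-\frac{75}2\gamma^2s. \tag{8}
$$

We bound the middle term by the usual dimension argument (Warmuth & Vishwanathan, 2005; Kamath et al., 2020). For a unit vector $h\in L_2(\nu)$, Bessel's inequality gives $|\Sigma^{-1/2}\mathbb E[h(x)x]|\le1$. Hence

$$
\mathbb E_w\Big(\mathbb E_x\,h(x)\langle\Sigma^{-1}w,x\rangle\Big)^2\le\frac{s^2}{d\eta^2}.
$$

Given $\omega$, the predictor lies almost surely in a subspace of $L_2(\nu)$ of dimension at most $N$ that does not depend on $w$. Sum the last bound over an orthonormal basis of this subspace and apply the Cauchy–Schwarz inequality:

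$$
\mathbb E\big[\hat f(x)\langle\Sigma^{-1}w,x\rangle\big]\le\frac{3s}2\cdot5s\sqrt{N/d}\le\frac{s^2}8 .
$$

The last term in (8) is $\gamma s/16\le\gamma s^2/8$. Thus

$$
\mathbb E\,\mathcal S(\hat f)\ge\frac{\gamma s^2}4\ge\frac q{12}\,\mathcal S_* .
$$

Since $q\ge c\min\{K,\sqrt n\}$, item 2 follows. ∎

## Appendix D: Proof of Theorem 3

We may assume $N<T$. Condition on $\omega$, let $\pi$ be the law of $w$, and write $\hat y_w(x)=\operatorname{sgn}\langle\alpha(w),\psi(x)\rangle$ and $s=\langle w,x\rangle$.

**Step 1: two reflections.** Define

$$
R_wx=x-2s\,\frac{\Sigma w}{w^\top\Sigma w},\qquad H_wx=x-2s\,w .
$$

The map $R_w$ preserves $N(0,\Sigma)$ and changes the sign of $s$. The attack is $H_wR_wx=x-2s\,u_w$. It leaves $U(x)$ with probability at most $\Pr[|s|>\varepsilon/(2\rho)]\le e^{-\varepsilon^2/(8\rho^2)}$.

Substituting $x\mapsto R_wx$ shows that the accuracy on the attacked input is $\frac12-\frac12\mathbb E[\operatorname{sgn}(s)\,\hat y_w(H_wx)]$. Hence

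$$
\mathrm{acc}+\mathrm{rob}\le1+e^{-\varepsilon^2/(8\rho^2)}+\Delta,\qquad\Delta=\tfrac12\,\mathbb E\big[\operatorname{sgn}(s)\big(\hat y_w(x)-\hat y_w(H_wx)\big)\big].
$$

**Step 2: a change of measure.** Write $x=z+\eta\xi$, with $z\sim N(0,\Sigma-\eta^2I)$ and $\xi\sim N(0,I)$ independent. Put $a=\langle w,z\rangle$. For $L>0$, let $\mathcal E$ be the event that $|a|\le L$ and $|s|\le L$. Its complement contributes at most $2e^{-L^2/2}$ to $\Delta$.

Fix $w$, $z$ and the part of $\xi$ orthogonal to $w$. Then $s\sim N(a,\eta^2)$, and $H_w$ only replaces $s$ by $-s$. The density of $N(-a,\eta^2)$ relative to $N(a,\eta^2)$ is $e^{-2as/\eta^2}$. The contribution of $\mathcal E$ to $\Delta$ is therefore $\mathbb E[\hat y_w(x)\varphi_w]$, where

$$
\varphi_w=\tfrac12\operatorname{sgn}(s)\big(1+e^{-2as/\eta^2}\big)\mathbf 1_{\mathcal E}.
$$

For fixed $w$ and $z$, this is a function of $\langle w,\xi\rangle$. Its absolute value is at most $B=e^{2L^2/\eta^2}$. It has mean zero, as the same calculation with $\hat y\equiv1$ shows.

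**Step 3: concentration across tasks.** We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that for unit vectors $w_i$ and weights $c_i\ge0$ with $\sum_ic_iw_iw_i^\top=I$, and for functions $h_i\ge0$,

$$
\mathbb E\prod_ih_i(\langle w_i,\xi\rangle)^{c_i}\le\prod_i\big(\mathbb Eh_i(\langle w_i,\xi\rangle)\big)^{c_i}.
$$

Adding constant functions extends it to $\sum_ic_iw_iw_i^\top\preceq I$. Approximate $\pi$ by empirical measures, with weights rescaled by a factor tending to one. Bounded convergence then gives, for every uniformly bounded, jointly measurable family $h_w$,

$$
\log\mathbb E\exp\Big(T\!\int h_w(\langle w,\xi\rangle)\,d\pi\Big)\le T\!\int\log\mathbb E\,e^{h_w(\langle w,\xi\rangle)}\,d\pi .
$$

Fix $z$. For a bounded function $b$ of the task, define $F_b(\xi)=\int b(w)\varphi_w\,d\pi(w)$. Apply the last inequality with $h_w=\lambda b(w)\varphi_w/T$. Hoeffding's lemma gives

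$$
\log\mathbb E\,e^{\lambda F_b}\le\frac{\lambda^2B^2}{2T}\,\|b\|_{L_2(\pi)}^2 .
$$

The map $b\mapsto F_b$ is linear and continuous on $L_2(\pi)$. So $(F_b)$ is a centered process with subgaussian increments in the metric $BT^{-1/2}\|b-b'\|_{L_2(\pi)}$.

**Step 4: counting sign patterns.** As in Ben-David et al. (2002), we use the fact that a low-dimensional embedding allows few sign patterns. For every $x$, the function $w\mapsto\hat y_w(x)$ belongs to

$$
\mathcal B=\{w\mapsto\operatorname{sgn}\langle\alpha(w),v\rangle:\ v\in\mathbb R^N\}.
$$

This class has VC dimension at most $N$. Its covering numbers in $L_2(\pi)$ are therefore at most $(C/u)^{CN}$ at scale $u\le2$. Dudley's inequality then gives

$$
\mathbb E_\xi\int\hat y_w(x)\varphi_w\,d\pi\le\mathbb E_\xi\sup_{b\in\mathcal B}F_b\le CB\sqrt{N/T}
$$

(see Vershynin, 2018, Theorems 8.3.18 and 8.1.3). Averaging over $z$,

$$
\Delta\le2e^{-L^2/2}+Ce^{2L^2/\eta^2}\sqrt{N/T}.
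$$

Choose $L$ so that $e^{-L^2/2}=(N/T)^{\eta^2/10}$. The second term becomes $C(N/T)^{1/10}\le C(N/T)^{\eta^2/10}$. Averaging over $\omega$ completes the proof. ∎

If the query enters only through a task-independent code of $N$ bits, there are at most $2^N$ functions $w\mapsto\hat y_w(x)$. They again have VC dimension at most $N$, which proves the extension stated in Section 3.3.

## Appendix E: Proof of Corollary 4

Put $\varepsilon=\delta^2/64$, $\eta^2=\delta^3/16$ and $\rho_0=\varepsilon/\sqrt{8\log(2/\delta)}$. Let $k=\lceil4\rho_0^{-2}\log d\rceil$.

There are unit vectors $h_1,\dots,h_d\in\mathbb R^k$ with $|\langle h_i,h_j\rangle|\le\rho_0$ for $i\ne j$. Indeed, for random normalized sign vectors, each pair fails with probability at most $2e^{-k\rho_0^2/2}\le2/d^2$. Define the input by

$$
x_j=\sqrt{1-\eta^2}\,\langle h_j,v\rangle+\eta\xi_j,
$$

with $v$ and $\xi$ independent standard Gaussian vectors. Its covariance $\Sigma$ has unit diagonal and off-diagonal entries of size at most $\rho_0$.

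**Item 1.** For $n\ge112k/\delta^3$, (5) gives $\mathcal R\le\delta^3/8$. Since $f(x)$ is standard Gaussian,

$$
1-\mathrm{acc}\le\Pr[|f(x)|\le\delta/2]+4\mathcal R/\delta^2\le\delta .
$$

**Item 2.** Theorem 3 applies with $T=d$ and $\rho\le\rho_0$. Its last term is at most $\delta/2$. Its middle term is at most $\delta/2$ when $N\le c_\delta d$.

**Item 3.** Let $w=\pm e_i$, and let $\hat b\in\mathbb R^d$ be the average of $y\,x$ over the support set. Its mean is $\Sigma w$. By Bernstein's inequality for subexponential variables, $\|\hat b-\Sigma w\|_\infty\le1/8$ with probability at least $1-\delta/2$ once $n\ge C\log(d/\delta)$. On this event, $\hat b_i$ has the sign of $w_i$ and size at least $7/8$. Every other coordinate has size at most $3/8$.

Put $\lambda=2\log(d/\varepsilon)$. One step of size $\lambda\sqrt d$ on the loss $\frac1{2n}|f_\theta(X)-Y|^2$ moves $\theta$ from $0$ to $\lambda\hat b$. We have $\sinh(3\lambda/8)/\sinh(7\lambda/8)\le e^{-\lambda/2}=\varepsilon/d$. So the adapted model is a positive multiple of $\langle w+r,\cdot\rangle$ for some $r$ with $\|r\|_1\le\varepsilon$.

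This model is robustly correct whenever $|\langle w,x\rangle|>|\langle r,x\rangle|+2\varepsilon$. The variance of $\langle r,x\rangle$ is at most $\varepsilon^2$. The condition therefore fails with probability at most

$$
\Pr\big[|\langle w,x\rangle|\le3\sqrt\varepsilon\big]+\Pr\big[|\langle r,x\rangle|>\sqrt\varepsilon\big]\le3\sqrt\varepsilon+\varepsilon\le\delta/2 .
$$

Adding the two failure probabilities proves item 3. ∎

## Appendix F: Proof of Theorem 5

**Upper bounds.** Let $h(x)=m^{-1/2}\sum_jv_j\in\mathbb R^k$ and $\ell_w(x)=\langle w,h(x)\rangle/\sqrt k$. The coordinates of $h$ are orthonormal and have fourth moments at most $3$.

The variable $Z=\langle w,v_1\rangle/\sqrt k$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Independence of the patches gives $\mathbb Ef_w^4\le3$. Since $(|Z|-4)_+\le Z^2/16$, it also gives

$$
\mathbb E_x(f_w-\ell_w)^2=\mathbb E(|Z|-4)_+^2\le3/256 .
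$$

By Lemma 7, the matched predictor has $\mathcal R\le3/256+7/30<1/4$.

The nonlinear learner computes $\hat w=\frac{\sqrt k}n\sum_iy_ih(x_i)\in\mathbb R^k$. It outputs $f_{\hat w}$, defined by the same formula as $f_w$, whose sensitivity is at most $8/\sqrt m$. Clipping is odd and $1$-Lipschitz, so

$$
\mathcal R(f_{\hat w})\le\mathbb E|\hat w-w|^2/k\le3/256+4k/n<1/4 .
$$

**Lower bound.** We adapt the polynomial argument behind Pisier's logarithmic bound on the $K$-convexity constant (Pisier, 1989, Chapter 2). Let $\hat f_w$ be the output of a span learner of size $N$ with $\mathcal R\le1/4$. Then $(\mathbb E(\hat f_w-\ell_w)^2)^{1/2}\le2/3$. Consequently $\mathbb E\hat f_w\ell_w\ge1/3$ and $\mathbb E\hat f_w^2\le4$.

For $v\in\{\pm1\}^k$ define

$$
g_w(v)=\frac1{\sqrt m}\sum_{j=1}^m\Big(\mathbb E_x[\hat f_w(x)\mid v_j=v]-\mathbb E_x\hat f_w(x)\Big).
$$

This function has three properties:

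- Each summand is the average effect of replacing one patch, so $|g_w(v)|\le\sqrt m\,\mathcal S(\hat f_w)$.
- Centered functions of different patches are orthogonal. With the Cauchy–Schwarz inequality, this gives $\mathbb E_vg_w^2\le\mathbb E_x\hat f_w^2$.
- By definition, $\mathbb E_v[g_w(v)\langle w,v\rangle]=\sqrt k\,\mathbb E_x\hat f_w\ell_w$.

Put $M=\sqrt m\,\mathbb E\,\mathcal S(\hat f)$. The first and third properties give $M\ge1/3$. Consider the polynomial

$$
P(z)=\mathbb E_{\omega,w,v}\Big[g_w(v)\prod_{i=1}^k(1+zw_iv_i)\Big].
$$

For $z\in[-1,1]$ the product is a probability density in $v$, so $|P(z)|\le M$. The third property gives $P'(0)\ge\sqrt k/3$.

Given $\omega$, the kernel $(w,v)\mapsto g_w(v)$ defines an operator $G$ of rank at most $N$ on $L_2(\{\pm1\}^k)$. In the Walsh basis $(\chi_A)$,

$$
P(z)=\mathbb E_\omega\sum_{A\subseteq\{1,\dots,k\}}z^{|A|}\langle\chi_A,G\chi_A\rangle .
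$$

The absolute values of the diagonal entries of $G$ sum to at most its nuclear norm, which is at most $\sqrt N\|G\|_{\mathrm{HS}}$. By the second property, the absolute values of the coefficients of $P$ sum to at most $2\sqrt N$.

Truncate $P$ at degree $r=\lceil\log_2(2\sqrt N)\rceil$. On $[-\frac12,\frac12]$ the discarded terms total at most $1$. So the truncated polynomial is bounded there by $M+1\le4M$. Bernstein's inequality for polynomials bounds its derivative at the origin by $2r\cdot4M$. Hence $M\ge\sqrt k/(24r)$, that is,

$$
\mathbb E\,\mathcal S(\hat f)\ge\frac{\sqrt{k/m}}{24\,\lceil\log_2(2\sqrt N)\rceil}.
$$

This proves the theorem. ∎
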